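# Inverse integer optimization without the forward problem: anchored ensembles for smoothed instances with few objectives and many local moves

Claude

*Autonomous unpublished manuscript*

**Abstract.** The standard exact algorithms for inverse mixed integer optimization solve the forward problem, and in the worst case the two problems are equivalent. We show that this equivalence fails in a smoothed model. The forward problem is a mixed-binary program with a fixed number of objectives. Its objective coefficients on the binary variables carry Gaussian noise of fixed size, and the true objective weights are uniformly random. We assume that the relevant solutions admit linearly many independent local moves. For any fixed success probability below one, a linear program of polynomial size, built only from local changes to one observed solution, then has two properties. First, if the observation is optimal, or is within a bounded distance of the optimum in its binary variables and objective values, the program has exactly the same optimal weights as the full generalized inverse problem. Second, for any feasible observation with enough local moves, it returns weights whose optimality gap is at most a constant times the gap at the true weights. The forward problem remains NP-hard in this model. We also prove that the inverse problem is hard if either the noise or the local moves are removed. Finally, we apply the results to districting plans with many districts of bounded size and additive criteria.

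## 1. Introduction

Inverse optimization (IO) asks which objective best explains an observed decision. In the generalized, multi-objective form of Chan et al. (2014), the criteria are known and their weights are not. The task is to find the weights under which the observation has the smallest optimality gap in a *forward optimization problem* (FOP).

When the FOP is an integer program, the standard exact methods propose weights, solve the FOP at those weights, and revise the proposal. This describes both cutting plane methods (Wang 2009, Moghaddass and Terekhov 2020, Bodur et al. 2022) and subgradient methods (Smith and Boutilier 2024, Kitaoka 2026). None of them can finish on an instance whose FOP is out of reach. Worst-case theory suggests that this is unavoidable, since Bulut and Ralphs (2021) show that the inverse and forward problems are essentially equivalent.

In this paper, we identify a broad setting in which it can be avoided. The number of objectives is fixed, the data are randomly perturbed, and the solution can be altered locally in many separate places. The FOP can then be replaced by an ensemble of small problems *anchored* at the observation. With probability as close to one as desired, this replacement preserves the entire set of inverse solutions of an optimal observation, even when the FOP is NP-hard under the same perturbation.

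### 1.1. Motivating example: political gerrymandering

Smith and Boutilier (2024) use IO to infer how a districting plan trades off compactness, population balance and partisan advantage. Their problem has three unknown weights, one observation and a very difficult FOP. Even for the 99 counties of Iowa, they replace the FOP by an ensemble of randomly coarsened instances. They prove that the ensemble gives the correct answer in the limit as its size grows, but they give no rate.

Their work raises a basic question: can an ensemble of small problems solve the inverse problem exactly at a scale where the forward problem cannot be solved? The shape of their problem also suggests why the answer might be yes. A large plan contains many local decisions, some of which were close calls. Each close call constrains the same few weights.

The difficulty is that local optimality does not imply global optimality. Weights that explain every local decision could still favor a completely different plan, and we cannot afford to search for one. We show that this is unlikely.

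### 1.2. Contributions

Throughout, the FOP has $n$ binary variables and $K$ objectives of range at most $n$. The coefficients of the binary variables carry Gaussian noise with standard deviation $\sigma$, and the true weights are uniform on the simplex. A solution is *flexible* if it has linearly many independent local moves (Definition 2). In this summary, $K$, $\sigma$, the flexibility parameters and the failure probability are fixed.

1. **Exact IO without a forward solve.** Suppose that the optimum is flexible and the observation is within a bounded distance of it, in binary variables and objective values. Then a neighborhood of constant radius determines the optimal value and all minimizers of the generalized inverse problem (Theorem 3(i)). For sparse binary programs and optimal observations, this gives a linear-time algorithm.

2. **A guarantee for every flexible observation.** Suppose that a flexible observation has gap $\tau$ at the true weights. Our method returns weights with gap $O(\tau)$, at distance $O(\sqrt{\tau/n}+1/n)$ from the truth (Theorem 3(ii)–(iii)). The observation may be chosen adversarially after the noise is drawn.

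3. **A separation, and its limits.** The FOP remains NP-hard in this model, even with two objectives and all solutions flexible (Proposition 2). The inverse problem is hard without flexibility, or when $\sigma\le 1/(100\sqrt{\log n})$ (Proposition 3). The dependence of our radius on the failure probability is optimal up to logarithmic factors (Proposition 4).

4. **An application to districting.** We verify the assumptions for plans with districts of bounded size, additive criteria and many available recombinations (Corollary 3). In that model, concealing a fixed partisan weight costs the map drawer an amount proportional to the size of the state.

The results are theoretical, and our constants are large. In particular, the radius is exponential in $1/\sigma^2$.

## 2. Literature Review

Our work draws on inverse optimization (Section 2.1), smoothed analysis (Section 2.2) and estimation from local comparisons (Section 2.3).

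### 2.1. Inverse Optimization

Ahuja and Orlin (2001) show that the classical inverse problem is tractable whenever the FOP is. Wang (2009) gives a cutting plane method for mixed integer FOPs, and Moghaddass and Terekhov (2020) extend it to observations that are not optimal. Smith and Boutilier (2024) prove finite termination for subgradient methods combined with a master problem. Kitaoka (2026) gives explicit iteration bounds for subgradient methods on integer programs. In each case, an iteration requires a forward solve.

The closest earlier method is that of Bodur et al. (2022). They generate cuts within a trust region around the observation and report large speedups. Their algorithm still ends with an unrestricted forward solve, which verifies the answer. One member of our ensemble is their trust region. In their terminology, Theorem 3(i) shows that a trust region of constant radius acts as a generator set for the weights. To our knowledge, no earlier result solves the inverse problem exactly in polynomial time for a general class of FOPs that remain NP-hard on the same inputs.

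### 2.2. Smoothed analysis

We use the perturbation model of Spielman and Teng (2004). Beier and Vöcking (2006) bound the gap between the two best solutions of a perturbed binary program. Friedlander (2026) bounds the stability radius of the optimum by translating normal cones. Our Lemma 1 is a version of that bound, with the same idea of proof, and we do not claim it as new.

Stability radii describe when the optimum does not move at all. We need to control how far it moves on a larger set of weights, namely those that local moves cannot exclude. The structure of near-optimal solutions in specific random models is studied by Aldous et al. (2009) and Chatterjee and Ray (2024). Our Lemma 3 extends to arbitrary feasible sets a counting bound that Borst et al. (2023) use on the unconstrained cube.

### 2.3. Estimation from local comparisons

Pseudo-likelihood replaces an intractable global computation by local comparisons (Besag 1975). It can estimate a few parameters from one sample of a Gibbs distribution at positive temperature (Chatterjee 2007, Dagan et al. 2021). Our approach has the same motivation. However, our observation is an optimizer or an adversarially chosen solution, and our conclusions concern its global optimality gap. The local modification argument in Lemma 4 is in the spirit of Kesten's (1963) pattern theorem.

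## 3. Models

In this section, we define the forward problem (Section 3.1), the inverse problem (Section 3.2) and the local moves that we use (Section 3.3).

### 3.1. The Forward Problem

Let $\mathcal S\subseteq\{0,1\}^n\times\mathbb R^q$ be the nonempty, compact feasible region of a mixed-binary linear program. We write $y=(x,z)$ and call $x$ the *pattern* of $y$. Thus $\hat x$ is the pattern of $\hat y$, and so on. Let $K\ge2$, and let $\mathcal A$ be the unit simplex in $\mathbb R^K$. For a $K\times(n+q)$ objective matrix $C$, the FOP is
$$v(\alpha)=\min_{y\in\mathcal S}\ \alpha^\top Cy .$$
The function $v$ is finite and concave on all of $\mathbb R^K$.

**The smoothed model.** An adversary chooses $\mathcal S$ and a nominal matrix $\bar C$ satisfying
$$\|\bar C(y-y')\|_\infty\le n\qquad\text{for all }y,y'\in\mathcal S .$$
For pure binary programs, entries in $[-1,1]$ suffice. The objective matrix is defined by
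$$Cy=\bar Cy+\sigma Gx,$$
where $0<\sigma\le1$ and $G\in\mathbb R^{K\times n}$ has independent standard Gaussian entries. The true weights $\alpha^\circ$ are uniform on $\mathcal A$ and independent of $G$. The constraints are not perturbed.

We let $y^\circ$ denote an optimal solution at $\alpha^\circ$. Its pattern $x^\circ$ is almost surely unique.

### 3.2. Inverse Optimization Model

The analyst is given $\mathcal S$, $C$ and one observation $\hat y\in\mathcal S$. For a compact set $\mathcal T\subseteq\mathcal S$ containing $y$, define the *gap function*
$$\xi^{\mathcal T}_y(\alpha)=\alpha^\top Cy-\min_{y'\in\mathcal T}\alpha^\top Cy' ,$$
and write $\xi_y=\xi_y^{\mathcal S}$. These functions are convex and satisfy $0\le\xi_y^{\mathcal T}\le\xi_y$ on $\mathbb R^K$. The generalized inverse problem over $\mathcal T$ is
$$\underset{\alpha\in\mathcal A}{\text{minimize}}\quad \xi^{\mathcal T}_{\hat y}(\alpha).\tag{GIO$(\hat y,\mathcal T)$}$$
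Our goal is to solve GIO$(\hat y,\mathcal S)$. If $\hat y$ is optimal for some weights, then the minimizers form its *inverse-feasible region*: the set of all weights in $\mathcal A$ that make it optimal.

### 3.3. Switches

A switch is a local choice between two alternatives. It is available whenever a bounded set of surrounding variables is held fixed.

**Definition 1 (Switch).** Let $x$ be a feasible pattern and $b\ge1$. A *$b$-switch* of $x$ consists of a *window* $W\subseteq\{1,\dots,n\}$, a nonempty set $D\subseteq W$ and a vector $d\in\mathbb R^{n+q}$, with $|W|\le b$ and $\|\bar Cd\|_2\le b$. The binary part $d^x$ of $d$ flips exactly the coordinates of $x$ in $D$. In addition, each $y'\in\mathcal S$ whose pattern agrees with $x$ on $W\setminus D$ must satisfy one of the following:

- (a) $x'$ agrees with $x$ on $D$, and $y'+d\in\mathcal S$;
- (b) $x'$ differs from $x$ at every coordinate of $D$, and $y'-d\in\mathcal S$.

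**Definition 2 (Flexible Solution).** Let $0<\delta\le1$ and $m=\lceil\delta n\rceil$. A pattern, or a solution with that pattern, is *$(b,\delta)$-flexible* if it has $m$ $b$-switches with pairwise disjoint windows.

We fix $b$ and $\delta$ and simply say "flexible". For each flexible pattern, we fix one family $(W_j,D_j,d_j)_{j\le m}$ by any rule that does not depend on $G$ or $\alpha^\circ$.

For sparse programs, it is enough to have many small feasible changes. Call a pure binary program *$\Delta$-sparse* if each constraint contains at most $\Delta$ variables and each variable appears in at most $\Delta$ constraints. A *move* of $x$ is a nonempty set of coordinates whose flip preserves feasibility.

**Proposition 1.** *Consider a $\Delta$-sparse program whose nominal columns have Euclidean norm at most one. If $x$ has $\delta_0n$ pairwise disjoint moves of size at most $a$, then $x$ is $(a\Delta^2,\ \delta_0/(a\Delta^4))$-flexible. For fixed $a$ and $\Delta$, a family of switches can be found in $O(n)$ time.*

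*Proof of Proposition 1.* Call two variables adjacent if they share a constraint. Each connected component of a move is itself a move, so inclusion-minimal moves are connected.

Let $D$ be a minimal move of size at most $a$, and let $W$ consist of $D$ and its neighbors. Then $|W|\le a\Delta^2$, and every constraint either avoids $D$ or lies within $W$. Suppose that a feasible $x'$ agrees with $x$ on $W\setminus D$. The vector that equals $x'$ on $D$ and $x$ elsewhere is then feasible. By minimality, $x'$ differs from $x$ on none of $D$ or on all of it. In either case, flipping $D$ in $x'$ preserves both kinds of constraint. Hence $D$ defines a switch.

Enumerate the minimal moves of size at most $a$, and greedily choose a maximal family with disjoint windows. Now shrink each of the $\delta_0n$ given moves to a minimal one. Each resulting window meets a chosen window, and each variable lies in at most $\Delta^2$ of the resulting windows. The chosen family therefore has at least $\delta_0n/(a\Delta^4)$ members. ∎

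## 4. Solution Approach

In this section, we describe the method (Section 4.1) and state two structural theorems (Sections 4.2 and 4.3). We then combine them (Section 4.4) and discuss running time (Section 4.5). Throughout, $0<\eta\le1/3$.

### 4.1. Anchored ensembles

We use two restrictions of the FOP, the second of which is defined when $y$ is flexible:
$$\mathcal S_\ell(y)=\{y'\in\mathcal S:\|x'-x\|_1\le\ell\},\qquad 
\mathcal S_{\rm sw}(y)=\Big\{y+\sum_{j\in J}d_j: J\subseteq\{1,\dots,m\}\Big\}.$$
The first is a trust region. The second coarsens the FOP to one binary decision per switch. Since the windows are disjoint, repeated use of Definition 1(a) gives $\mathcal S_{\rm sw}(y)\subseteq\mathcal S$. Its gap function is
$$\xi_y^{\rm sw}(\alpha)=\sum_{j=1}^m\max\{0,-\alpha^\top Cd_j\}.$$

The *anchored master problem* is GIO$(\hat y,\mathcal S_\ell(\hat y)\cup\mathcal S_{\rm sw}(\hat y))$. It is the min-max ensemble formulation of Smith and Boutilier (2024), with members that are built around the observation.

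### 4.2. Proximity

Define
$$t=\frac{\eta\sigma}{n\sqrt K},\qquad \Lambda=\frac{16K^2n}{\eta},\qquad \Psi=\frac{4\Lambda}{tn^2}=\frac{64K^{5/2}}{\sigma\eta^2}.$$
The first lemma uses the noise to show that distant solutions have large gaps. The second uses the randomness of $\alpha^\circ$ to show that gaps grow at most quadratically near $\alpha^\circ$. Both are proved in EC.1.

**Lemma 1.** *With probability at least $1-\eta$, every $y\in\mathcal S$ satisfies $\xi_y(\alpha^\circ)\ge t\|x-x^\circ\|_1$.*

**Lemma 2.** *With probability at least $1-\eta$, every $y\in\mathcal S$ and every $h\in\mathbb R^K$ with $\mathbf 1^\top h=0$ satisfy*
$$\xi_y(\alpha^\circ+h)\le2\xi_y(\alpha^\circ)+\Lambda\|h\|_1^2 .$$

Together they give a proximity theorem that needs no flexibility assumption.

**Theorem 1.** *On the events of Lemmas 1 and 2, and hence with probability at least $1-2\eta$, the following holds. For every $\alpha\in\mathcal A$ and every $y$ that is optimal at $\alpha$,*
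$$\|x-x^\circ\|_1\le\Psi\,\big(n\|\alpha-\alpha^\circ\|_1\big)^2 .$$

*Proof of Theorem 1.* Let $h=\alpha-\alpha^\circ$. The function $f=\xi_y-\xi_{y^\circ}$ is linear. Optimality of $y$ gives $f(\alpha^\circ+h)\le0$. Since $\xi_y\ge0$ on $\mathbb R^K$, Lemma 2 gives
$$f(\alpha^\circ+2h)\ge-\xi_{y^\circ}(\alpha^\circ+2h)\ge-4\Lambda\|h\|_1^2 .$$
Therefore
$$\xi_y(\alpha^\circ)=f(\alpha^\circ)=2f(\alpha^\circ+h)-f(\alpha^\circ+2h)\le4\Lambda\|h\|_1^2 ,$$
and Lemma 1 completes the proof. ∎

Theorem 1 already gives a stopping rule that can replace the final forward solve of a trust region method.

**Corollary 1.** *With probability at least $1-2\eta$, the following holds for every $\ell$. If the set of minimizers of* GIO$(y^\circ,\mathcal S_\ell(y^\circ))$ *has $\ell_1$-diameter at most $\sqrt{\ell/\Psi}/n$, then it equals the inverse-feasible region of $y^\circ$.*

*Proof of Corollary 1.* The set contains the inverse-feasible region, and in particular $\alpha^\circ$. Let $\alpha$ belong to the set. By Theorem 1, the optimal solutions at $\alpha$ lie in $\mathcal S_\ell(y^\circ)$. None of them is better than $y^\circ$, because the restricted gap at $\alpha$ is zero. ∎

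### 4.3. Growth

Theorem 1 gives a constant radius once the weights are known to within $O(1/n)$. The next theorem shows that switches provide this precision. It holds simultaneously for all flexible solutions.

**Theorem 2.** *There is a constant $c=c(b,\delta)>0$ with the following property. Let*
$$\Theta=e^{c/\sigma^2}K^{3/2}\log(1/\eta).$$
*With probability at least $1-\eta$, every flexible $y\in\mathcal S$ and every $\alpha\in\mathcal A$ satisfy*
$$n\|\alpha-\alpha^\circ\|_1^2\le\Theta\big(\xi_y(\alpha^\circ)+\xi^{\rm sw}_y(\alpha)\big)+\frac{\Theta^2}{n}.$$

The proof is given in EC.2. It shows that every near-optimal flexible solution has many switches that are nearly tied at $\alpha^\circ$. Moving the weights in any direction makes a constant fraction of these switches profitable. Independence cannot be used directly, because a near-optimal solution is selected by the same noise that prices its switches.

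### 4.4. Main result

Let
$$\Gamma=5\Psi\Theta^2\le e^{c'/\sigma^2}K^{11/2}\,\eta^{-2}\log^2(1/\eta),$$
where $c'$ depends only on $b$ and $\delta$. The number $\Gamma$ does not depend on $n$.

**Theorem 3.** *In the smoothed model, the following statements hold with probability at least $1-3\eta$. They hold simultaneously for all $\hat y\in\mathcal S$, all compact $\mathcal T$ with $\hat y\in\mathcal T\subseteq\mathcal S$, and all minimizers $\hat\alpha$ of* GIO$(\hat y,\mathcal T)$. *Write $\tau=\xi_{\hat y}(\alpha^\circ)$.*

*(i) (Exactness.) Suppose that $y^\circ$ is flexible, $\|\hat x-x^\circ\|_1\le r$ and $\|C(\hat y-y^\circ)\|_\infty\le r$. If $\mathcal T\supseteq\mathcal S_{\Gamma(1+r)^2}(\hat y)$, then* GIO$(\hat y,\mathcal T)$ *and* GIO$(\hat y,\mathcal S)$ *have the same optimal value and the same minimizers. In particular, $\mathcal S_\Gamma(y^\circ)$ determines the entire inverse-feasible region of $y^\circ$.*

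*(ii) (Recovery.) If $\hat y$ is flexible and $\mathcal T\supseteq\mathcal S_{\rm sw}(\hat y)$, then*
$$\|\hat\alpha-\alpha^\circ\|_1^2\le\frac{2\Theta\tau}{n}+\frac{\Theta^2}{n^2}.$$

*(iii) (Approximation.) If $\hat y$ is flexible and $\mathcal T\supseteq\mathcal S_{\rm sw}(\hat y)\cup\mathcal S_\Gamma(\hat y)$, then $\xi_{\hat y}(\hat\alpha)\le\Gamma\tau$.*

*Proof of Theorem 3.* We work on the events of Lemma 1, Lemma 2 and Theorem 2. Note that $\Theta\ge1$, $\Psi\ge64$ and $nt\le1$.

*Proof of (i).* For $\alpha\in\mathcal A$, put $X(\alpha)=n\|\alpha-\alpha^\circ\|_1$, and let $X_0=2\Theta(1+r)$. Suppose that $X(\alpha)\le X_0$. By Theorem 1, every optimal pattern at $\alpha$ is within distance $r+\Psi X_0^2\le\Gamma(1+r)^2$ of $\hat x$. Hence
$$\xi^{\mathcal T}_{\hat y}(\alpha)=\xi_{\hat y}(\alpha)\qquad\text{whenever }X(\alpha)\le X_0.\tag{1}$$

Apply Theorem 2 to $y^\circ$, and use $\xi_{y^\circ}\ge\xi_{y^\circ}^{\rm sw}$. With $X=X(\alpha)$, we obtain
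$$\xi_{\hat y}(\alpha)-\xi_{\hat y}(\alpha^\circ)=(\alpha-\alpha^\circ)^\top C(\hat y-y^\circ)+\xi_{y^\circ}(\alpha)\ge\frac{X^2-r\Theta X-\Theta^2}{n\Theta}.$$
The right-hand side is positive at $X=X_0$.

Now suppose that $X(\alpha)>X_0$. The segment from $\alpha^\circ$ to $\alpha$ contains a point $\alpha'$ with $X(\alpha')=X_0$. By (1), both gap functions are strictly larger at $\alpha'$ than at $\alpha^\circ$. By convexity, both are also strictly larger at $\alpha$ than at $\alpha^\circ$. All minimizers of both functions thus lie in the region where (1) holds.

*Proof of (ii).* We have $\xi^{\rm sw}_{\hat y}(\hat\alpha)\le\xi^{\mathcal T}_{\hat y}(\hat\alpha)\le\xi^{\mathcal T}_{\hat y}(\alpha^\circ)\le\tau$. The claim follows from Theorem 2.

*Proof of (iii).* First suppose that $\tau<t$. Lemma 1 gives $\hat x=x^\circ$, and (ii) gives $X(\hat\alpha)^2\le3\Theta^2$. By Theorem 1, the optimal solutions at $\hat\alpha$ lie in $\mathcal S_\Gamma(\hat y)$. Thus $\xi_{\hat y}(\hat\alpha)=\xi^{\mathcal T}_{\hat y}(\hat\alpha)\le\tau$.

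Now suppose that $\tau\ge t$. Lemma 2, part (ii) and the identity $\Lambda/n^2=\Psi t/4$ give
$$\xi_{\hat y}(\hat\alpha)\le2\tau+\frac{\Psi t}{4}\big(2\Theta n\tau+\Theta^2\big)\le2\tau+\tfrac34\Psi\Theta^2\tau\le\Gamma\tau.\qquad∎$$

**Remark 1.** The rate in (ii) matches the size of the set of weights that even unlimited forward solves cannot exclude. By Lemma 2, $y^\circ$ has gap at most $\tau$ at all weights within distance $\sqrt{\tau/\Lambda}$ of $\alpha^\circ$. In a pure binary program, Theorem 1 shows that $y^\circ$ is exactly optimal at all weights at distance less than $1/(n\sqrt\Psi)$.

### 4.5. Running time

**Corollary 2.** *Fix $K,b,\delta,\sigma,\eta$ and $r$.*

*(i) The restricted problems in Theorem 3, with the smallest permitted $\mathcal T$, are linear programs of size polynomial in the size of the FOP. For Theorem 3(ii)–(iii), the switches of $\hat y$ must be supplied or computed, for example by Proposition 1.*

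*(ii) Suppose that the FOP is $\Delta$-sparse for fixed $\Delta$, and that the observation is $y^\circ$. Outside an event of probability $3\eta$, if $y^\circ$ is flexible, then $O(n)$ arithmetic operations produce an inequality description of its inverse-feasible region and a point in that region.*

*Proof of Corollary 2.* A trust region of radius $\ell$ contains at most $(n+1)^\ell$ patterns. For each feasible pattern, the best objective value is the value of a linear program in $z$. Replacing that program by its dual gives linear constraints on $\alpha$, the gap and the dual variables. The function $\xi^{\rm sw}_{\hat y}$ is modeled with $m$ auxiliary variables. This proves (i).

For (ii), a move is the disjoint union of its connected components, and each component is a move. By Theorem 3(i), the connected moves of size at most $\Gamma$ therefore define the inverse-feasible region. There are at most $n(e\Delta^2)^\Gamma$ connected sets of that size, and they can be enumerated in $O(n)$ time. Linear programming in fixed dimension takes linear time (Megiddo 1984). ∎

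**Remark 2.** Finding a point in part (ii) does not require exact real arithmetic. Round each entry of $C$ to within $t/(3\Gamma)$, and require each listed move to have rounded cost at least $t/2$. By Lemma 1, $\alpha^\circ$ satisfies these constraints. Every solution gives each listed move a positive true cost. Thus $O(\log n)$ bits of precision suffice.

## 5. Evaluation of the Guarantees

In this section, we show that the smoothed model does not make the FOP easy, and we examine which parts of Theorem 3 can be improved. Algorithms may be randomized and may read polynomially many digits of $C$. Success probabilities are taken over $G$, $\alpha^\circ$ and the algorithm's own randomness. The proofs are in EC.3.

**Proposition 2.** *There are constants $\sigma_0,\varepsilon>0$ and a family of $3$-sparse programs with $K=2$, in which every feasible solution is $(4,1/40)$-flexible, with the following property. Fix $\sigma\le\sigma_0$. Unless* $\mathrm{NP}\subseteq\mathrm{BPP}$, *no polynomial-time algorithm performs either of these tasks with probability at least $0.95$ on every member of the family:*

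*(i) solving the FOP at $\alpha^\circ$, given $\alpha^\circ$;*

*(ii) finding $\alpha\in\mathcal A$ with $\xi_{\hat y}(\alpha)\le(1+\varepsilon)\xi_{\hat y}(\alpha^\circ)$, given the observation $\hat y=0$ but not $\alpha^\circ$.*

Corollary 2(ii) applies to this family. The inverse problem for an optimal observation thus takes linear time, while the forward problem is NP-hard. Part (ii) shows that exactness cannot extend to all observations, and that the factor in Theorem 3(iii) cannot be brought arbitrarily close to one.

**Proposition 3.** *Let $K=2$. Consider the task of finding, with probability at least $0.95$, weights that make the observation $y^\circ$ optimal. Unless* $\mathrm{NP}\subseteq\mathrm{BPP}$, *this task has no polynomial-time algorithm for pure binary programs in either of these settings:*

*(i) $\sigma\le1/100$ is fixed, and flexibility is not assumed;*

*(ii) every feasible solution is $(1,1/4)$-flexible, and $0\le\sigma\le1/(100\sqrt{\log n})$.*

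By comparison, if $\sigma\sqrt{\log n}\to\infty$ and the other parameters are fixed, then $\Gamma=n^{o(1)}$. Our method then runs in time $\exp(n^{o(1)})$.

**Proposition 4.** *There is an absolute constant $c_1>0$ with the following property. For each integer $\ell\ge1$ and all sufficiently large multiples $n$ of $8\ell$, there is a pure binary program with $K=2$ and $\bar C=0$ in which every solution is $(1,1/2)$-flexible. With probability at least $c_1/\sqrt\ell$, the problems* GIO$(y^\circ,\mathcal S_\ell(y^\circ))$ *and* GIO$(y^\circ,\mathcal S)$ *have different sets of minimizers.*

A radius of order $\eta^{-2}$ is therefore necessary in Theorem 3(i).

## 6. Application to Political Gerrymandering

In this section, we apply Theorem 3 to the set partitioning formulation of districting (Garfinkel and Nemhauser 1970).

### 6.1. Forward optimization problem

A state is a graph with $N$ units and maximum degree $\Delta$. Let $\mathcal P$ be any family of admissible districts, each connected and containing at most $a$ units. Population tolerances and other rules for individual districts can be built into $\mathcal P$. There is one binary variable for each admissible district, so $n=|\mathcal P|$. A plan selects exactly $L$ districts that partition the units.

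The nominal column of a district lists its $K$ scores, scaled to have Euclidean norm at most one. Examples are its perimeter, its population deviation and its net wasted votes. Summed over a plan, the last score is proportional to the signed efficiency gap. These scores are perturbed as in Section 3.1, and the map drawer and the analyst see the same perturbed scores.

Two districts of a plan admit a *recombination* if their union can be divided into a different pair of admissible districts (DeFord et al. 2021). We call a plan *$\delta_0$-recombinable* if it contains $\delta_0N$ disjoint pairs that admit a recombination. This condition can be checked from the plan.

A plan in $\mathcal S_\ell(\hat y)$ redraws at most $\ell/2$ districts of $\hat y$. The trust region is therefore covered by an ensemble of graph coarsenings, each of which contracts all but $\ell/2$ of the observed districts to single vertices.

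### 6.2. Inverse optimization analysis

**Corollary 3.** *Fix $a,\Delta,\delta_0,K,\sigma$ and $\eta$. With probability at least $1-3\eta$, the anchored master problem has the following properties for every $\delta_0$-recombinable plan $\hat y$. It can be built and solved in polynomial time.*

*(i) If $\hat y$ is optimal at $\alpha^\circ$, then its minimizers are exactly the weights under which $\hat y$ is optimal among all plans.*

*(ii) If a minimizer differs from $\alpha^\circ$ by at least $\varepsilon$ in some coordinate, then*
$$\xi_{\hat y}(\alpha^\circ)\ge\frac{\varepsilon^2N}{2a\Theta}-\frac{a\Theta}{2N}.$$

*Proof of Corollary 3.* Consider a recombination from $\{P_1,P_2\}$ to $\{P_3,P_4\}$, and let $U=P_1\cup P_2$. Let $D$ consist of these four districts, and let $W$ consist of all admissible districts that meet $U$. A plan that agrees with $\hat y$ on $W\setminus D$ selects no member of $W\setminus D$. It must then partition $U$ using members of $D$, and the two pairs are the only such partitions. Exchanging the pairs preserves all constraints, including the number of districts. Hence the recombination is a switch.

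Each unit lies in at most $\omega=(e\Delta)^a$ admissible districts. Thus $N/a\le n\le\omega N$, and we may take $b=2a\omega$. Greedy selection finds at least $\delta_0N/2$ disjoint pairs that admit a recombination. An admissible district lies in at most $a$ of their windows, so each window meets at most $ab$ windows, including itself. A second greedy selection shows that $\hat y$ is flexible with $\delta=\delta_0/(2ab\omega)$. The claims follow from Theorem 3(i)–(ii) and Corollary 2(i). ∎

Part (ii) holds for all recombinable plans at once. It therefore covers a map drawer who knows the test and chooses a plan to evade it. To hide a fixed partisan weight, the drawer must either lose an amount of objective value proportional to $N$, or publish a plan that visibly fails the recombination condition.

Corollary 3 concerns many districts of bounded size. It does not cover the Iowa model of Smith and Boutilier (2024), which has four large districts and penalizes the largest population deviation. Theorem 1 and Corollary 1 apply to a smoothed version of that model, but we do not prove that the stopping rule is met there at a small radius.

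## 7. Conclusion

For smoothed mixed-binary programs with a fixed number of objectives and random true weights, a flexible optimal solution can be inverted exactly, with any fixed probability below one, from a neighborhood of constant radius. For arbitrary flexible observations, an anchored ensemble attains a gap within a constant factor of the gap at the true weights. Both conclusions hold on families whose forward problems remain NP-hard. Whether comparable guarantees hold for a few large districts remains open.

---

# Electronic Companion

Whenever we condition on $\alpha^\circ$, we use the notation
$$s=\sigma\|\alpha^\circ\|_2\ge\frac{\sigma}{\sqrt K},\qquad g=\frac{G^\top\alpha^\circ}{\|\alpha^\circ\|_2}.$$
The vector $g$ is standard Gaussian in $\mathbb R^n$. The normalized cost of $y$ is
$$c_g(y)=\frac{\alpha^{\circ\top}Cy}{s}=\frac{\alpha^{\circ\top}\bar Cy}{s}+g^\top x .$$
For a feasible pattern $x$, let $c_g(x)$ be the least cost of a solution with that pattern. It equals $g^\top x$ plus a term that does not depend on $g$. Put
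$$\operatorname{gap}_g(x)=c_g(x)-\min_{x'}c_g(x'),$$
so that $\xi_y(\alpha^\circ)\ge s\operatorname{gap}_g(x)$. Finally, let $\chi(x)=\mathbf 1-2x$. Then $\chi(x)^\top(x'-x)=\|x'-x\|_1$ for every binary $x'$.

## EC.1. Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Condition on $\alpha^\circ$, and let $\mu=\eta/n$. Let $N_x$ be the set of vectors $g$ for which $x$ is optimal. These sets partition $\mathbb R^n$ up to a null set.

If $g\in N_x+\mu\chi(x)$, then $c_g(x')-c_g(x)\ge\mu\|x'-x\|_1$ for every feasible $x'$. The translated sets are therefore disjoint. Since $s\mu\ge t$, the conclusion of the lemma holds on their union. By a change of variables, this union has probability
$$\sum_x\mathbb E\Big[\mathbf 1_{N_x}(g)\,e^{-\mu\chi(x)^\top g-n\mu^2/2}\Big]\ge1-\mu\,\mathbb E\|g\|_1-\frac{n\mu^2}{2}\ge1-\eta\sqrt{2/\pi}-\frac{\eta^2}{2}\ge1-\eta.\qquad∎$$

*Proof of Lemma 2.* We use the one-dimensional maximal inequality. For a finite measure $\nu$ on $\mathbb R$ and $u>0$, the centers of open intervals $I$ with $\nu(I)>u|I|$ form a set of Lebesgue measure at most $2\nu(\mathbb R)/u$.

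Condition on $G$, and let $R_k$ be the range of $(Cy)_k$ over $\mathcal S$. Then $R_k\le n+\sigma\sum_i|G_{ki}|$, so $\mathbb ER_k\le2n$. Define
$$Q(h)=2v(\alpha^\circ)-v(\alpha^\circ+h)-v(\alpha^\circ-h).$$
This function is convex and even.

Fix $k<K$, and let $u_k=\mathbf e_k-\mathbf e_K$. Condition further on all coordinates of $\alpha^\circ$ other than $k$ and $K$. Then $\alpha^\circ$ lies on a fixed line with direction $u_k$, which we parametrize by its $k$th coordinate. The parameter $\alpha_k^\circ$ is uniform on an interval of length $\alpha_k^\circ+\alpha_K^\circ$.

On this line, $-v$ is convex, and its second derivative is a measure $\nu$ of total mass at most $R_k+R_K$. For $\lambda>0$,
$$Q(\lambda u_k)=\int\max\{0,\lambda-|u-\alpha_k^\circ|\}\,d\nu(u)\le\lambda\,\nu\big((\alpha_k^\circ-\lambda,\alpha_k^\circ+\lambda)\big).$$
By the maximal inequality, the conditional probability that $Q(\lambda u_k)>\Lambda\lambda^2$ for some $\lambda>0$ is at most
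$$\frac{4(R_k+R_K)}{\Lambda(\alpha^\circ_k+\alpha^\circ_K)}.$$
For $K>2$, the sum $\alpha^\circ_k+\alpha^\circ_K$ has the $\mathrm{Beta}(2,K-2)$ distribution, and for $K=2$ it equals one. In both cases its reciprocal has mean $K-1$. Taking expectations and summing over $k$ gives a failure probability of at most $16K^2n/\Lambda=\eta$.

Suppose that no failure occurs. Let $h\ne0$ satisfy $\mathbf 1^\top h=0$, and put $\lambda=\sum_{k<K}|h_k|\le\|h\|_1$. Then $h$ is a convex combination of the vectors $\pm\lambda u_k$, so $Q(h)\le\Lambda\|h\|_1^2$. Finally,
$$\xi_y(\alpha^\circ+h)+\xi_y(\alpha^\circ-h)=2\xi_y(\alpha^\circ)+Q(h),$$
and $\xi_y(\alpha^\circ-h)\ge0$. ∎

## EC.2. Proof of Theorem 2

We condition on $\alpha^\circ$ throughout this section. We first count the near-optimal patterns. We then show that each is very unlikely to have few nearly tied switches.

### EC.2.1. Counting near-optimal patterns

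**Lemma 3.** *For $\tau\ge0$, the expected number of feasible patterns with $\operatorname{gap}_g(x)\le\tau$ is at most $e^{3\sqrt{n\tau}}$.*

*Proof of Lemma 3.* A family of binary vectors *shatters* a coordinate set $I$ if its restrictions to $I$ include all of $\{0,1\}^I$. Pajor's (1985) lemma states that a family shatters at least as many sets as it has members. It therefore suffices to count the sets shattered by the patterns with gap at most $\tau$.

Fix $I$ with $|I|=k\ge1$, and condition on the coordinates of $g$ outside $I$. We may assume that every $u\in\{0,1\}^I$ extends to a feasible pattern. The least cost of such an extension has the form $f(u)+g_I^\top u$, where $f$ is fixed by the conditioning. If $I$ is shattered, these $2^k$ costs lie in an interval of length $\tau$.

Suppose that two vectors $g_I$ and $g_I'$ both have this property. The function $u\mapsto(g_I-g_I')^\top u$ then has range at most $2\tau$, which means that $\|g_I-g_I'\|_1\le2\tau$. All such vectors thus lie in one $\ell_1$-ball of radius $2\tau$, whose volume is $(4\tau)^k/k!$.

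The Gaussian density is at most $(2\pi)^{-k/2}$. With $\zeta=4n\tau/\sqrt{2\pi}$, the expected number of shattered sets is at most
$$\sum_{k\ge0}\binom nk\frac{(4\tau/\sqrt{2\pi})^k}{k!}\le\sum_{k\ge0}\frac{\zeta^k}{(k!)^2}\le e^{2\sqrt\zeta}\le e^{3\sqrt{n\tau}}.\qquad∎$$

### EC.2.2. Nearly tied switches

Define
$$B=\sqrt{2\log(2e^2/\delta)},\qquad M=b\Big(B+\frac1\sigma\Big),\qquad \kappa=e^{-2bM^2},\qquad A=\frac{16eM}{\kappa\delta}.$$
Call $g$ *tame* if fewer than $m/2$ of its coordinates exceed $B$ in absolute value. Each coordinate does so with probability at most $e^{-B^2/2}=\delta/(2e^2)$. With $j=\lceil m/2\rceil$, a union bound gives
$$\Pr(g\text{ is not tame})\le\Big(\frac{en}{j}\cdot\frac{\delta}{2e^2}\Big)^j\le e^{-m/2}.\tag{2}$$

For a flexible pattern $x$, define the *slack* of its $j$th switch by
$$\theta_j(g)=\frac{\alpha^{\circ\top}Cd_j}{s}=\frac{\alpha^{\circ\top}\bar Cd_j}{s}+g^\top d_j^x .$$
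The first term has absolute value at most $b/\sigma$. Hence $|\theta_j(g)|\le M$ whenever $|g_i|\le B$ throughout $W_j$.

**Lemma 4.** *Let $x$ be flexible, let $\tau\ge0$, and let $k$ be an integer with $1\le k\le m/4$. Call a switch* soft *if its slack is at most $\rho=Ak/n$. Let $E$ be the event that $\operatorname{gap}_g(x)\le\tau$, $g$ is tame, and $x$ has fewer than $k$ soft switches. Then*
$$\Pr(E)\le e^{-k}\Pr\big(\operatorname{gap}_g(x)\le\tau\big).$$

*Proof of Lemma 4.* If $g$ is tame, then more than $m/2$ windows satisfy $|g_i|\le B$ throughout. If $\rho\ge M$, all of these switches are soft and $E$ is empty. We therefore assume that $\rho<M$.

Call $j$ *eligible* if $|g_i|\le B$ throughout $W_j$ and switch $j$ is not soft. On $E$, at least $m/4$ indices are eligible. For a set $J$ of $k$ indices, let $E_J\subseteq E$ be the event that all members of $J$ are eligible. Then
$$\sum_J\Pr(E_J)\ge\Big(\frac{m}{4k}\Big)^k\Pr(E).\tag{3}$$

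*Step 1: a map that softens the switches in $J$.* Choose $i_j\in D_j$ for each $j$. Define $\tilde g=\Phi_J(g)$ by making the following changes for each $j\in J$:
$$\tilde g_i=g_i+M\chi_i(x)\quad(i\in W_j\setminus D_j),\qquad 
\tilde g_{i_j}=g_{i_j}-\Big(1-\frac\rho M\Big)\theta_j(g)\,\chi_{i_j}(x).$$
All other coordinates are unchanged. Then $\theta_j(\tilde g)=(\rho/M)\theta_j(g)$ for $j\in J$, and the other slacks are unchanged. The map $\Phi_J$ is affine. Its linear part is triangular when the coordinates $i_j$ are listed last, and its determinant is $(\rho/M)^k$.

For $g\in E_J$, at most $bk$ coordinates change. Each starts in $[-B,B]$ and moves by at most $M$. Each therefore multiplies the Gaussian density by at least $e^{-BM-M^2/2}\ge e^{-2M^2}$. It follows that
$$\Pr\big(\Phi_J(E_J)\big)\ge(\kappa\rho/M)^k\Pr(E_J).\tag{4}$$

*Step 2: the map keeps $x$ near-optimal.* Let $g\in E_J$, so that $0<\theta_j(\tilde g)\le\rho$ for all $j\in J$. Take any $y'\in\mathcal S$. Let $J'$ be the set of $j\in J$ for which $x'$ agrees with $x$ on $W_j\setminus D_j$ but not on $D_j$. By Definition 1(b) and disjointness of the windows,
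$$y''=y'-\sum_{j\in J'}d_j\in\mathcal S,\qquad c_{\tilde g}(y')=c_{\tilde g}(y'')+\sum_{j\in J'}\theta_j(\tilde g)\ge c_{\tilde g}(y'').$$

For each $j\in J$, the pattern $x''$ either agrees with $x$ on all of $W_j$, or differs from it somewhere in $W_j\setminus D_j$. In the first case, $W_j$ contributes zero to $(\tilde g-g)^\top(x''-x)$. In the second, it contributes at least $M-\theta_j(g)\ge0$. Hence
$$c_{\tilde g}(y')-c_{\tilde g}(x)\ge c_{\tilde g}(y'')-c_{\tilde g}(x)\ge c_g(y'')-c_g(x)\ge-\tau .$$
Since $y'$ was arbitrary, $\operatorname{gap}_{\tilde g}(x)\le\tau$.

*Step 3: the images overlap little.* If $\tilde g\in\Phi_J(E_J)$, then $x$ has fewer than $2k$ soft switches under $\tilde g$, and these include $J$. A given $\tilde g$ thus belongs to at most $4^k$ images. By Step 2,
$$\sum_J\Pr\big(\Phi_J(E_J)\big)\le4^k\Pr\big(\operatorname{gap}_g(x)\le\tau\big).$$
Combining this with (3) and (4) gives
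$$\Pr(E)\le\Big(\frac{16Mk}{\kappa\rho m}\Big)^k\Pr\big(\operatorname{gap}_g(x)\le\tau\big).$$
By the choice of $A$, the quantity in parentheses is at most $1/e$. ∎

### EC.2.3. Completing the proof

*Proof of Theorem 2.* Let $\beta=1+b/\sigma$, and let $p$ be the probability that a standard Gaussian is at most $-\beta$. Define
$$\gamma=\frac{p^2}{640},\qquad k_0=\Big\lceil\frac1\gamma\log\frac{19}{\gamma^{K+1}\eta}\Big\rceil\ge K .$$
For each integer $k$ with $k_0\le k\le m/4$, let $\mathcal N_k$ be the set of flexible patterns with $\operatorname{gap}_g(x)\le\gamma^2k^2/n$. By Lemma 3, $\mathbb E|\mathcal N_k|\le e^{3\gamma k}$.

Let $\Pi$ be the orthogonal projection onto $(\alpha^\circ)^\perp$. The matrix $\Pi G$ is independent of $g$. For a fixed flexible pattern, the sets $D_j$ are disjoint. The vectors
$$Z_j=\Pi Gd_j^x/\sqrt{|D_j|}$$
are therefore independent standard Gaussians in $(\alpha^\circ)^\perp$, and they are independent of $g$.

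We claim that the following holds with probability at least $1-\eta$.

> $(\ast)$ For every $k$ with $k_0\le k\le m/4$, every $x\in\mathcal N_k$ and every unit vector $u\perp\alpha^\circ$, at least $pk/2$ switches of $x$ satisfy both $\theta_j\le Ak/n$ and $u^\top Z_j\le-\beta$.

If $k_0>m/4$, the claim is vacuous. Otherwise, fix $k$. By Lemma 4, the probability that $g$ is tame and some $x\in\mathcal N_k$ has fewer than $k$ soft switches is at most $e^{-k}\,\mathbb E|\mathcal N_k|\le e^{-\gamma k}$.

Now condition on $g$. Consider a pattern $x\in\mathcal N_k$ with at least $k$ soft switches, and take the first $k$ of them. Halfspaces in dimension $K-1$ have VC dimension $K$. We apply the Vapnik–Chervonenkis inequality (Devroye et al. 1996, Theorem 12.5) together with Sauer's bound. The probability that the empirical frequency of some halfspace differs from its probability by more than $p/2$ is at most
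$$8(ek/K)^Ke^{-kp^2/128}\le8\gamma^{-K}e^{-4\gamma k}.$$
Here we used $(e\gamma k/K)^K\le e^{\gamma k}$. Each halfspace $\{Z:u^\top Z\le-\beta\}$ has probability $p$. Summing over $x\in\mathcal N_k$ and averaging over $g$ bounds the probability of this second kind of failure by $8\gamma^{-K}e^{-\gamma k}$.

By (2), the total probability that $(\ast)$ fails is at most
$$e^{-m/2}+\sum_{k\ge k_0}9\gamma^{-K}e^{-\gamma k}\le19\gamma^{-K-1}e^{-\gamma k_0}\le\eta .$$

Assume $(\ast)$, and let $y$ be flexible and $\alpha\in\mathcal A$. Write $\alpha=\lambda\alpha^\circ+w$ with $w\perp\alpha^\circ$. Then $\lambda\ge0$, $\lambda\|\alpha^\circ\|_2\le1$ and $\|w\|_2\le1$. Summing coordinates gives $\lambda-1=-\mathbf 1^\top w$, so
$$\|\alpha-\alpha^\circ\|_1\le2\|w\|_1\le2\sqrt K\,\|w\|_2.\tag{5}$$
Let $k=\lfloor n\|w\|_2/(2A)\rfloor$. Since $A\ge2/\delta$, we have $k\le m/4$. If $k\ge k_0$, then also $k\ge n\|w\|_2/(4A)$. There are three cases.

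*Case 1: $k<k_0$.* Then $\|w\|_2\le2Ak_0/n$.

*Case 2: $k\ge k_0$ and $x\notin\mathcal N_k$.* Then
$$\xi_y(\alpha^\circ)\ge\frac{s\gamma^2k^2}{n}\ge\frac{\sigma\gamma^2}{16A^2\sqrt K}\,n\|w\|_2^2 .$$

*Case 3: $k\ge k_0$ and $x\in\mathcal N_k$.* Apply $(\ast)$ with $u=w/\|w\|_2$. Since $0\le\lambda s\le\sigma$, each of the resulting switches satisfies
$$\alpha^\top Cd_j=\lambda s\theta_j+w^\top\bar Cd_j+\sigma\sqrt{|D_j|}\,w^\top Z_j\le\frac{\sigma Ak}{n}+(b-\sigma\beta)\|w\|_2\le-\frac\sigma2\|w\|_2 .$$
There are at least $pk/2$ such switches, so
$$\xi_y^{\rm sw}(\alpha)\ge\frac{p\sigma}{16A}\,n\|w\|_2^2 .$$

By (5), in every case
$$n\|\alpha-\alpha^\circ\|_1^2\le\frac{16KA^2k_0^2}{n}+\frac{64K^{3/2}A^2}{\sigma\gamma^2}\,\xi_y(\alpha^\circ)+\frac{64KA}{p\sigma}\,\xi_y^{\rm sw}(\alpha).$$
Each of $A$, $1/p$, $1/\gamma$ and $1/\sigma$ is at most $e^{O(1/\sigma^2)}$, and $k_0\le e^{O(1/\sigma^2)}K\log(1/\eta)$. The implied constants depend only on $b$ and $\delta$. The theorem follows by taking $c(b,\delta)$ sufficiently large. ∎

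## EC.3. Proofs for Section 5

In the two reductions below, we pad instances so that their size is large, and we sample the Gaussian digits that the algorithm reads.

*Proof of Proposition 2.* We use the following gap theorem (see Chlebík and Chlebíková 2006). There is $\varepsilon_0\in(0,1)$ such that, given a graph of maximum degree three with independence number $\iota$ and an integer $T$, it is NP-hard to distinguish $\iota\ge(1+\varepsilon_0)T$ from $\iota\le(1-\varepsilon_0)T$. If the graph has $N$ vertices, then $N/4\le\iota\le N$, so we may assume that $N/4\le T\le N$.

Add $T$ isolated vertices, so that $n=N+T\le5T$. Let $\mathcal S$ be the set of independent sets, described by edge constraints. Give each original vertex the nominal column $(-1,0)^\top$, and each added vertex the column $(0,-1)^\top$.

Fix an independent set. Every closed neighborhood contains a vertex with no neighbor in the set, so there are at least $n/4$ such vertices. Flipping one of them is a $4$-switch whose window is its closed neighborhood. Each window meets at most nine others. Hence every solution is $(4,1/40)$-flexible.

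With probability $1-o(1)$, we have $\sum_{k,i}|G_{ki}|\le2n$. On this event, for all $\alpha\in\mathcal A$,
$$\big|\xi_0(\alpha)-T-\alpha_1(\iota-T)\big|\le10\sigma T,\qquad\text{where }\xi_0=-v .$$
Set $\sigma_0=\varepsilon_0/200$ and $\varepsilon=\varepsilon_0/50$.

(i) If $\alpha_1^\circ\ge1/4$, then $-v(\alpha^\circ)-T$ has the same sign as $\iota-T$. A forward algorithm would thus decide the gap problem with probability at least $0.7-o(1)$.

(ii) Suppose that $\iota>T$. If $\alpha_1^\circ\le1/4$ and $\alpha_1\ge1/2$, then
$$\xi_0(\alpha)-\xi_0(\alpha^\circ)\ge(\varepsilon_0/4-20\sigma)T>5\varepsilon T\ge\varepsilon\,\xi_0(\alpha^\circ).$$
The output is independent of $\alpha^\circ$, and $\alpha_1^\circ\le1/4$ has probability $1/4$. An algorithm that fails with probability at most $0.05$ must therefore return $\alpha_1<1/2$ with probability at least $0.8-o(1)$. If $\iota<T$, the same argument with $\alpha_1^\circ\ge3/4$ shows that it returns $\alpha_1>1/2$ with that probability. Again the gap problem is decided. ∎

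*Proof of Proposition 3.* Let $\varphi_1,\varphi_2$ be CNF formulas in variables $u\in\{0,1\}^N$. Introduce binary flags $f_1,f_2$, each represented by $N$ copies that are constrained to be equal. Require $f_1+f_2\le1$ and $u_i\le f_1+f_2$ for all $i$. For each clause of $\varphi_k$, require the sum of its literals to be at least $f_k$.

The nominal columns are $\frac13(-2,1)^\top$ for the copies of $f_1$, $\frac13(1,-2)^\top$ for the copies of $f_2$, and zero for $u$. In setting (ii), add $N$ unconstrained binary variables with column $\frac12(1,1)^\top$. These make every solution $(1,1/4)$-flexible.

With probability $1-o(1)$, the total absolute noise on the $3N$ constrained variables is at most $6\sigma N<N/12$. In setting (ii), with probability $1-o(1)$, all coefficients of the unconstrained variables also remain positive. We work on these events.

Suppose that $\varphi_1$ is satisfiable and $\varphi_2$ is not. Setting $f_1=1$ has nominal cost $N(1-3\alpha_1)/3$. The zero solution is thus the unique optimum when $\alpha_1\le1/4$, and it is not optimal when $\alpha_1\ge1/2$. The event $\alpha_1^\circ\le1/4$ has probability $1/4$. On the observation $0$, the assumed algorithm must therefore return $\alpha_1<1/2$ with probability at least $0.8-o(1)$. Symmetrically, it returns $\alpha_1>1/2$ with that probability if only $\varphi_2$ is satisfiable.

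By repetition, we can identify the satisfiable formula with exponentially small error whenever exactly one is satisfiable. Given a satisfiable formula, apply this procedure to the two restrictions of its first variable, stopping each run at the algorithm's time bound. If both restrictions are satisfiable, either choice is acceptable. Continuing through the variables produces a satisfying assignment with high probability. Hence $\mathrm{NP}\subseteq\mathrm{BPP}$. ∎

*Proof of Proposition 4.* By Hoeffding's inequality, a Hamming ball of radius $\ell$ occupies at most an $e^{-\ell/2}$ fraction of $\{0,1\}^{4\ell}$. Greedy selection therefore gives a code $\mathcal C\subseteq\{0,1\}^{4\ell}$ with at least $e^{\ell/2}$ words and all pairwise distances greater than $\ell$. Let
$$\mathcal S=\{0,1\}^{n/2}\times\mathcal C^{\,n/(8\ell)}.$$
The free coordinates make every solution $(1,1/2)$-flexible. Within distance $\ell$ of a solution, only free coordinates can change. Since $\bar C=0$, we may take $\sigma=1$.

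Let $H$ be the $2\times4\ell$ Gaussian matrix of one code block, and let $V$ be the number of vertices of the polygon $\operatorname{conv}(H\mathcal C)$. We first show that $\mathbb EV=\Omega(\sqrt\ell)$. By Cauchy's formula, the expected perimeter is $2\pi\,\mathbb E\max_{x\in\mathcal C}g^\top x$ for a standard Gaussian vector $g$. By Sudakov's inequality, this is $\Omega(\sqrt{\ell\log|\mathcal C|})=\Omega(\ell)$.

Fix an ordered pair $x\ne x'$ in $\mathcal C$, and let $d=x'-x$. Write $H=(Hd)d^\top/\|d\|_2^2+H'$, where $H'$ is independent of $Hd$. Almost surely, the pair forms a counterclockwise edge exactly when $\det(Hd,H'(x''-x))>0$ for all other $x''\in\mathcal C$. This event depends only on $H'$ and the direction of $Hd$. It is therefore independent of $\|Hd\|_2$, whose mean is at most $\sqrt{8\ell}$. Summing over pairs shows that the expected perimeter is at most $\sqrt{8\ell}\,\mathbb EV$. Thus $\mathbb EV=\Omega(\sqrt\ell)$.

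As the weight direction travels around the circle, the optimal codeword of the block changes at $V$ angles. The distribution of this set of angles is rotation invariant. Let $p_n$ be the probability that a fixed arc of length $1/n$ contains one of them. If $\lambda_1,\dots,\lambda_V$ are the spacings between the angles, then
$$np_n=\frac1{2\pi}\,\mathbb E\sum_{i=1}^V\min\{n\lambda_i,1\}\longrightarrow\frac{\mathbb EV}{2\pi}\qquad(n\to\infty).$$

Take the arc that starts at the direction of $\alpha^\circ$. It lies in the positive quadrant with probability $1-o(1)$. The probability that some code block changes its optimum along the arc tends to
$$1-\exp\Big(-\frac{\mathbb EV}{16\pi\ell}\Big)=\Omega(\ell^{-1/2}).$$
Each free coordinate changes its optimum along the arc with probability $1/(\pi n)$. Independently of the code blocks, no free coordinate changes with probability at least $1-1/(2\pi)$.

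When all three events occur, let $\alpha\in\mathcal A$ be the weight vector at the end of the arc. At $\alpha$, the solution $y^\circ$ is optimal in $\mathcal S_\ell(y^\circ)$ but not in $\mathcal S$. Both inverse problems have optimal value zero, so their sets of minimizers differ. ∎
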